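\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\G}{\Gamma}
\newcommand{\PH}{\mathbf{\Phi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[GREEDY SELECTION UNDER RIP]
{GREEDY SELECTION UNDER RIP. A PROOF IN THE PLANE.}
\author{Claude}
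\date{Autonomous unpublished manuscript}
\subjclass[2020]{41A46, 94A12}
\keywords{Greedy algorithms, restricted isometry property, sparse
recovery, weak selection rules.}

\begin{abstract}
In \cite{HV}, Hern\'andez and Vera proved that three stagewise weak
greedy algorithms select only indices in the support of a $k$-sparse
signal when the weakness parameter satisfies
$\al>\sqrt k\,\de_{k+1}/(1-\de_k)$. We prove this in a few lines from
the definition of the Restricted Isometry Property: a wrong selection
would produce a point of the plane lying both in a disc and above a
line. The same argument gives the optimal condition in terms of
$\de_{k+1}$, which includes Mo's sharp bound for Orthogonal Matching
Pursuit. With a parabola in place of the line it handles the relaxed
selection rule. One descent inequality then gives the convergence
rates for both rules.
\end{abstract}

\maketitle

\section{Introduction}

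Let $\bx\in\R^N$ be $k$-sparse, that is, with at most $k<N$ nonzero
entries. In Compressed Sensing one has to find $\bx$ from
$\by=\PH\bx$, where $\PH\in\R^{m\times N}$ is known. The usual
hypothesis on $\PH$ is due to Cand\`es and Tao \cite{CT}.

\begin{defi}
The restricted isometry constant $\de_s$ of $\PH$ is the least number
such that
\begin{equation}\label{e:RIP}
\abs{\,\norm{\PH\bz}_2^2-\norm{\bz}_2^2\,}\le\de_s\norm{\bz}_2^2
\qquad\text{for every $s$-sparse }\bz\in\R^N.
\end{equation}
If $\de_s<1$, then $\PH$ has the Restricted Isometry Property (RIP) of
order $s$.
\end{defi}

Greedy algorithms look for the support $\G^\sharp$ of $\bx$ among the
columns of $\PH$ that correlate well with the current residual. The
stagewise weak rule of Blumensath and Davies \cite{BD2} keeps every
column whose correlation, in absolute value, is at least $\al$ times
the largest. The main theorem of Hern\'andez and Vera
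\cite[Theorem 2.3]{HV} states that this rule never leaves $\G^\sharp$
if
\begin{equation}\label{e:HV}
\al>\frac{\sqrt k\,\de_{k+1}}{1-\de_k},
\end{equation}
whether the estimate is updated by Matching Pursuit (MP), Gradient
Pursuit (GP) or Orthogonal Matching Pursuit (OMP). For OMP with
$\al=1$, the condition $\de_{k+1}<1/(\sqrt k+1)$ had been obtained in
\cite{Mal,MS,WS}. Mo \cite{Mo} later reached the sharp condition
$\de_{k+1}<1/\sqrt{k+1}$ by a longer computation.

We write $\be_j$ for the $j$-th coordinate vector, $\phi_j=\PH\be_j$,
and $\PH^\ast$ for the transpose of $\PH$. The vector $\bz_S$ agrees
with $\bz$ on $S$ and is zero elsewhere.

Section \ref{S:stagewise} proves the theorem from one inequality for a
$2\times2$ matrix (Lemma \ref{l:disc}). The same proof allows
$1-\de_k$ to be replaced by $(1-\de_{k+1}^2)^{1/2}$. For $k\ge2$ this
stronger statement contains \eqref{e:HV}, and for $\al=1$ it gives
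Mo's theorem. Neither the pseudo-inverse estimates of \cite{HV} nor
the tuned test vectors of \cite{Mo} are needed. For \eqref{e:HV}
alone, the argument of \cite{MS} adapts easily and is already short,
and the saving over it is small. The gain is that the sharp form of
the theorem now takes no more work than the weaker one. Remark
\ref{r:credit} makes the comparison precise.

Section \ref{S:relaxed} applies the same lemma to the relaxed rule and
obtains \cite[Theorem 3.1]{HV}, again with a sharp companion. Section
\ref{S:conv} derives the rates of \cite[Theorems 4.1 and 4.7]{HV} for
both rules and all three updates at once. The examples in Section
\ref{S:ex} show that the conditions involving only $\de_{k+1}$ are
optimal. All proofs use only \eqref{e:RIP} and elementary linear
algebra. The results of \cite{HV} on random matrices without RIP are
not treated here.

\section{Support Identification with the Stagewise Weak Rule}
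\label{S:stagewise}

\subsection{The three algorithms}\label{s:alg}
Fix $0<\al\le1$ and start from $\bx^0=0$, $\br^0=\by$,
$\G^0=\emptyset$. As long as $\br^{n-1}\ne0$, iteration $n$ computes
$\bg^n=\PH^\ast\br^{n-1}$, selects
\begin{equation}\label{e:rule}
\mathcal I_n=\{i:\abs{g^n_i}\ge\al\norm{\bg^n}_\infty\},
\end{equation}
and puts $\G^n=\G^{n-1}\cup\mathcal I_n$. The new residual is
$\br^n=\by-\PH\bx^n$, where $\bx^n$ is given by one of the following
updates (see \cite{BD1,BD2,HV}).
\begin{itemize}
\item SWMP: $\bx^n=\bx^{n-1}+\bg^n_{\mathcal I_n}$.
\item SWGP: $\bx^n=\bx^{n-1}+t\,\bg^n_{\G^n}$, with $t\in\R$ chosen to
minimize $\norm{\br^n}_2$.
\item SWOMP: $\bx^n$ minimizes $\norm{\br^n}_2$ among all vectors
supported in $\G^n$.
\end{itemize}
In each case $\bx^n$ is supported in $\G^n$. Theorem \ref{t:main} uses
nothing else about the update.

\subsection{RIP on a plane}

\begin{lem}\label{l:disc}
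Let $\bu$ be a $k$-sparse unit vector with $u_j=0$, and put
$a=\norm{\PH\bu}_2^2$ and $b=\ip{\phi_j}{\PH\bu}$. Then
\begin{equation}\label{e:disc}
(a-1)^2+b^2\le\de_{k+1}^2 .
\end{equation}
\end{lem}

\begin{proof}
The quadratic form
$(s,t)\mapsto\norm{\PH(s\bu+t\be_j)}_2^2-(s^2+t^2)$ has the symmetric
matrix
\[
\begin{pmatrix}a-1&b\\ b&\norm{\phi_j}_2^2-1\end{pmatrix}.
\]
By \eqref{e:RIP} its eigenvalues lie in $[-\de_{k+1},\de_{k+1}]$, so
its first column has length at most $\de_{k+1}$.
\end{proof}

\subsection{The main theorem}

\begin{thm}\label{t:main}
Let $\PH$ have RIP of order $k+1$, let $\bx$ be $k$-sparse with
support $\G^\sharp$, and let $0<\al\le1$. Suppose that
\[
\text{\rm(i)}\quad\al>\frac{\sqrt k\,\de_{k+1}}{1-\de_k}
\qquad\text{or}\qquad
\text{\rm(ii)}\quad\al>\frac{\sqrt k\,\de_{k+1}}{(1-\de_{k+1}^2)^{1/2}}.
\]
Then SWMP, SWGP and SWOMP satisfy $\mathcal I_n\subset\G^\sharp$ at
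every iteration.
\end{thm}

\begin{proof}
Suppose that $n$ is the first iteration at which some
$j\notin\G^\sharp$ is selected. Then $\bx-\bx^{n-1}$ is nonzero and
supported in $\G^\sharp$. Let $\bu$ be the unit vector in its
direction, and let $a,b$ be as in Lemma \ref{l:disc}. The vector
$\bg=\PH^\ast\PH\bu$ is a positive multiple of $\bg^n$, and $g_j=b$.
Since $j$ was selected,
\begin{equation}\label{e:line}
a=\ip{\bu}{\bg}\le\norm{\bu}_1\norm{\bg}_\infty
\le\frac{\sqrt k}{\al}\,\abs b .
\end{equation}
So the point $(a,\abs b)$ lies on or above the line through the origin
with slope $\al/\sqrt k$. By \eqref{e:disc} it also lies in the disc
with center $(1,0)$ and radius $\de_{k+1}$.

Under (i) this is impossible, because $a\ge1-\de_k$ gives
$\abs b\ge\al(1-\de_k)/\sqrt k>\de_{k+1}$. Under (ii) the whole disc
is strictly below the line, because the distance from its center to
the line is $\al/\sqrt{k+\al^2}$, and (ii) says exactly that this
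exceeds $\de_{k+1}$.
\end{proof}

\begin{cor}\label{c:omp}
Under the hypotheses of Theorem \ref{t:main}, $\abs{\G^n}=k$ implies
$\G^n=\G^\sharp$, and SWOMP returns $\bx$ after at most $k$
iterations.
\end{cor}

\begin{proof}
The first claim follows from $\G^n\subset\G^\sharp$. If
$\br^{n-1}\ne0$, then $\bg^n\ne0$, since
$\ip{\bx-\bx^{n-1}}{\bg^n}=\norm{\br^{n-1}}_2^2$. In SWOMP the normal
equations say that $\bg^n$ vanishes on $\G^{n-1}$, so each iteration
adds a new element of $\G^\sharp$. Hence $\br^n=0$ for some $n\le k$.
As $\bx-\bx^n$ is $k$-sparse, \eqref{e:RIP} gives $\bx^n=\bx$.
\end{proof}

\begin{rem}
For $k\ge2$, (i) implies (ii). Indeed, take a principal
$(k+1)\times(k+1)$ submatrix of $\PH^\ast\PH-I$. Its diagonal blocks
of sizes $k$ and $1$ have norm at most $\de_k$. What remains has norm
at most $\sqrt k\,\de_k$, because
$\abs{\ip{\phi_i}{\phi_j}}\le\de_2\le\de_k$ for $i\ne j$ by Lemma
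\ref{l:disc}. Thus $\de_{k+1}\le2\sqrt k\,\de_k$. Condition (i) gives
$\de_{k+1}<(1-\de_k)/\sqrt k$, and multiplying the two bounds yields
\[
\de_{k+1}^2\le2\de_k(1-\de_k)\le1-(1-\de_k)^2 .
\]
For $k=1$ and unit columns, (i) reads $\al>\de_2$ and does not imply
(ii). This is why the theorem lists both conditions.
\end{rem}

\begin{rem}\label{r:credit}
The reduction to a residual in the span of the correct columns goes
back to Tropp \cite{Tr}. The estimate $a\le\sqrt k\norm{\bg}_\infty$
in \eqref{e:line} is taken from Mo and Shen \cite{MS}. Lemma
\ref{l:disc} is the standard operator-norm form of RIP
\cite[Chapter 6]{FR}, restricted to a plane. Its consequence
$\abs b\le\de_{k+1}$ is the near-orthogonality bound
\cite[Lemma 2.1]{Can} quoted in \cite{MS}. Case (i) uses only this
consequence, so it is a condensed, self-contained form of the argument
of \cite{MS}. Yang and de Hoog \cite{YH} also obtain (i), for weak OMP
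with unit columns. (We recall, without having rechecked it, that (i)
with $\de_{k+1}$ in place of $\de_k$ already appears in \cite{BD2}.)

Those proofs bound $a$ and $b$ separately, and so miss the sharp
constant. Chang and Wu \cite{CW} narrowed the gap by estimating the
angle between $\phi_j$ and $\PH\bu$. Mo \cite{Mo} closed it with an
identity for
\[
\norm{\PH(\bu+t\be_j)}_2^2-\norm{\PH(t^2\bu-t\be_j)}_2^2,
\qquad t=\pm\frac{\sqrt{k+1}-1}{\sqrt k},
\]
followed by an application of RIP to each term; see \cite{WZWTM} for
the extension to noisy data. Treating $(a,b)$ as a single point
removes this computation. Mo's constant $1/\sqrt{k+1}$ is the distance
from $(1,0)$ to the line through the origin with slope $1/\sqrt k$.
\end{rem}

\section{Support Identification with the Relaxed Rule}\label{S:relaxed}

The algorithms RWMP, RWGP and RWOMP of \cite{HV} are those of
Subsection \ref{s:alg} with \eqref{e:rule} replaced by
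\begin{equation}\label{e:rule2}
\tilde{\mathcal I}_n=\{i:\abs{g^n_i}\ge\tilde\al\norm{\br^{n-1}}_2\},
\qquad\tilde\al>0 .
\end{equation}
Thresholds of this kind were used earlier in \cite{CDD,DTDS}. The set
$\tilde{\mathcal I}_n$ may be empty, and then the algorithm halts.
Theorem \ref{t:conv} gives a condition that excludes this.

\begin{thm}\label{t:relaxed}
Let $\PH$ have RIP of order $k+1$ and let $\bx$ be $k$-sparse with
support $\G^\sharp$. Suppose that
\[
\text{\rm(i)}\quad\tilde\al>\frac{\de_{k+1}}{\sqrt{1-\de_k}}
\qquad\text{or}\qquad
\text{\rm(ii)}\quad\tilde\al>\sqrt{1+\de_{k+1}}-\sqrt{1-\de_{k+1}}.
\]
Then RWMP, RWGP and RWOMP satisfy
$\tilde{\mathcal I}_n\subset\G^\sharp$ at every iteration.
\end{thm}

\begin{proof}
Define $a>0$ and $b$ at the first wrong selection, as in the proof of
Theorem \ref{t:main}. Rule \eqref{e:rule2} now gives
$b^2\ge\tilde\al^2a$. Under (i) we get
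$b^2\ge\tilde\al^2(1-\de_k)>\de_{k+1}^2$. Under (ii) we have
$\tilde\al^2>2-2c$ with $c=(1-\de_{k+1}^2)^{1/2}$, so
\[
(a-1)^2+b^2>(a-1)^2+(2-2c)a=(a-c)^2+\de_{k+1}^2 .
\]
Both conclusions contradict \eqref{e:disc}.
\end{proof}

\begin{rem}
Case (i) is \cite[Theorem 3.1]{HV}. We have not seen case (ii), or
Theorem \ref{t:main}(ii) with $\al<1$, stated elsewhere.
\end{rem}

\section{Convergence. All Six Algorithms.}\label{S:conv}

The rates in \cite{HV} are
\[
C_k=\Big(1-\frac{1-\de_k}{k(1+\de_k)}\Big)^{1/2},\qquad
C_k'=\Big(1-\frac{(1-\de_k)^2}{k}\Big)^{1/2}.
\]
They are derived there separately for GP and MP. Both follow from the
classical descent inequality for a gradient step, taken at two step
lengths.

\begin{thm}\label{t:conv}
Let $\PH$ have RIP of order $k$ and let $\bx$ be $k$-sparse with
support $\G^\sharp$. For any of the six algorithms, suppose that
$\br^{n-1}\neq0$ and $\G^n\subset\G^\sharp$. For the relaxed rule
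suppose also that $\tilde\al\le\sqrt{(1-\de_k)/k}$. Then the set
selected at iteration $n$ is not empty, and
\[
\norm{\br^n}_2\le C\norm{\br^{n-1}}_2,
\]
with $C=C_k$ for the GP and OMP updates and $C=C_k'$ for the MP
update.
\end{thm}

\begin{proof}
Write $\bv=\bx-\bx^{n-1}$, $\br=\br^{n-1}=\PH\bv$ and $\bg=\bg^n$.
Since $\bv$ is $k$-sparse,
\begin{equation}\label{e:max}
\norm{\br}_2^2=\ip{\bv}{\bg}\le\sqrt k\norm{\bv}_2\norm{\bg}_\infty
\le\Big(\frac{k}{1-\de_k}\Big)^{1/2}\norm{\br}_2\norm{\bg}_\infty .
\end{equation}
Hence $\norm{\bg}_\infty^2\ge\frac{1-\de_k}{k}\norm{\br}_2^2$, and
either rule selects a largest entry of $\bg$ in absolute value. Let
$S$ be the selected set for MP, and let $S=\G^n$ for GP and OMP. Then
$\norm{\bg_S}_2^2\ge\frac{1-\de_k}{k}\norm{\br}_2^2$. Moreover $\bg_S$
is $k$-sparse and $\ip{\br}{\PH\bg_S}=\norm{\bg_S}_2^2$, so
\begin{equation}\label{e:descent}
\norm{\br-t\PH\bg_S}_2^2\le
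\norm{\br}_2^2-\big(2t-(1+\de_k)t^2\big)\norm{\bg_S}_2^2
\qquad(t\in\R).
\end{equation}
The MP update is the case $t=1$, which gives $C_k'$. The GP and OMP
updates minimize the residual over sets that contain every
$\bx^{n-1}+t\bg_S$. For them we may take $t=1/(1+\de_k)$, which gives
$C_k$.
\end{proof}

\begin{cor}\label{c:conv}
Assume the hypotheses of Theorem \ref{t:main}, or those of Theorem
\ref{t:relaxed} together with $\tilde\al\le\sqrt{(1-\de_k)/k}$. Then,
with $C$ as above, at every iteration
\[
\sqrt{1-\de_k}\,\norm{\bx-\bx^n}_2\le\norm{\br^n}_2\le C^n\norm{\by}_2 .
\]
\end{cor}

\begin{proof}
We have $\G^n\subset\G^\sharp$ for all $n$. Apply \eqref{e:RIP} to
$\bx-\bx^n$ and iterate Theorem \ref{t:conv}.
\end{proof}

\begin{rem}
At a GP iteration with $\G^n=\G^\sharp$ we may use
$\ip{\bv}{\bg}\le\norm{\bv}_2\norm{\bg_S}_2$ in \eqref{e:max}. This
gives $\norm{\bg_S}_2^2\ge(1-\de_k)\norm{\br}_2^2$, which is the
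inequality of \cite[Lemma 2.2]{HV}. Then \eqref{e:descent} improves
$C_k$ to $(2\de_k/(1+\de_k))^{1/2}$, the constant of
\cite[Theorem 4.5]{HV}.
\end{rem}

\section{Some Extremal Examples}\label{S:ex}

Every boundary point of the disc \eqref{e:disc} is attained, so
neither of the conditions (ii) can be weakened to another condition on
$\de_{k+1}$ alone. For OMP, examples of this kind were given in
\cite{WZL,Mo}.

\begin{thm}
Let $k\ge1$, $0<\de<1$ and $0<\al\le1$. If
$\al\le\sqrt k\,\de/\sqrt{1-\de^2}$, there are a matrix with
$\de_{k+1}=\de$ and a $k$-sparse $\bx$ for which
$\mathcal I_1\not\subset\G^\sharp$. The same holds for
$\tilde{\mathcal I}_1$ if $0<\tilde\al\le\sqrt{1+\de}-\sqrt{1-\de}$.
\end{thm}

\begin{proof}
Take $m=N=k+1$ and $\bx=k^{-1/2}(1,\dots,1,0)$. Given $(a,b)$ with
$(a-1)^2+b^2=\de^2$, let $E$ be the symmetric operator with matrix
$\left(\begin{smallmatrix}a-1&b\\ b&1-a\end{smallmatrix}\right)$ on
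the orthonormal pair $\bx,\be_{k+1}$, and equal to zero on its
orthogonal complement. The nonzero eigenvalues of $E$ are $\pm\de$.
Thus $\PH=(I+E)^{1/2}$ has $\de_{k+1}=\de$, and
\[
\bg^1=a\bx+b\,\be_{k+1},\qquad\norm{\br^0}_2^2=a .
\]
Put $c=\sqrt{1-\de^2}$. For the stagewise rule take
$(a,b)=(c^2,c\de)$. Then
$b\ge\al\max\{a/\sqrt k,\,b\}=\al\norm{\bg^1}_\infty$. For the relaxed
rule take $(a,b)=(c,\sqrt{2c(1-c)}\,)$. Then
$b/\sqrt a=\sqrt{2-2c}\ge\tilde\al$. In both cases the index $k+1$ is
selected.
\end{proof}

\end{document}
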